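# Characterizing When a Bayesian Kernel Model Fills Its Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

### Abstract

A Bayesian kernel model represents a function as the integral of a kernel against a signed measure. Finite measures yield a dense subspace of the reproducing kernel Hilbert space (RKHS), but in infinite dimensions they never yield all of it. We replace density by equality for models whose random knots and jump sizes $a_j$ are fixed in advance, so that only the signs of the jumps depend on the function. If $\sum_j a_j=\infty$, then almost surely either every function in the RKHS is the sum of such a series or no such series converges. For regular jump sizes and a class of kernels that includes all stationary kernels, equality holds if and only if $(\sum_{j\le n}a_j^2)(\sum_{j>n}\lambda_j)\to0$, where $\lambda_j$ are the Mercer eigenvalues. For an arbitrary Mercer kernel we determine the critical decay exponent of the jump sizes. Consequences for Lévy process priors are given.

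**Keywords:** reproducing kernel Hilbert space, integral operator, Lévy processes, signed series, Kolmogorov widths

## 1. Introduction

Let $\mathcal X\subset\mathbb R^d$ be compact and let $K$ be a nonzero continuous positive semi-definite (Mercer) kernel on $\mathcal X$. Regularization methods estimate a function in the associated RKHS $\mathcal H_K$. The Bayesian kernel model instead places a prior on a signed measure $\gamma$ and uses

$$\mathcal L_K[\gamma]=\int_{\mathcal X}K_u\,\gamma(du),\qquad K_u:=K(\cdot,u).$$

Pillai et al. (2007) asked which classes of $\gamma$ make the two function spaces coincide. They proved that the finite signed measures are mapped onto a dense subspace of $\mathcal H_K$ (their Propositions 8 and 9). Their Proposition 1 announces equality, but this fails whenever $\mathcal H_K$ is infinite-dimensional (see Remark 2). An exact representation therefore requires infinite total variation, which many Lévy process priors have.

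Call $a_1\ge a_2\ge\dots>0$ a *size sequence* if $a_j\to0$. Given knots $u_1,u_2,\ldots\in\mathcal X$, put

$$\mathcal G(a,u)=\Big\{f\ \Big|\ f=\sum_{j=1}^\infty\varepsilon_ja_jK_{u_j}\text{ in the norm of }\mathcal H_K,\ \ \varepsilon_j\in\{-1,1\}\Big\}.$$

We study the following question.

> For which sizes can every function in $\mathcal H_K$ be represented exactly by choosing only the signs?

Throughout, $\mu$ is a Borel probability measure with support $\mathcal X$, and $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $K$ on $L^2(\mu)$. Unless stated otherwise, the knots are independent with law $\mu$.

**Theorem 1** *Let $a$ be a size sequence with $\sum_ja_j=\infty$. Almost surely, $\mathcal G(a,u)$ is either $\mathcal H_K$ or empty. It is almost surely empty unless*

$$\Big(\sum_{j\le n}a_j^2\Big)\Big(\sum_{j>n}\lambda_j\Big)\longrightarrow0.\tag{1}$$

*If $a$ is regular and $(K,\mu)$ is balanced, then $\mathcal G(a,u)=\mathcal H_K$ almost surely if and only if (1) holds.*

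The two hypotheses are defined in Section 2. Every size sequence $a_j\sim cj^{-\theta}(\log j)^q$ with $\theta>0$ is regular. Every stationary kernel is balanced when $\mu$ dominates a positive multiple of Lebesgue measure on some ball. Corollaries 9 and 10 give sharp results with no hypothesis on the Mercer kernel.

Earlier exact expansions allow more than the signs to depend on $f$. Greedy expansions choose the knots from $f$ (Bodmann et al., 2018), even when the sizes are prescribed (Temlyakov, 2007; Oliaro et al., 2022). Kaczmarz expansions fix the knots and choose the sizes from $f$ (Kwapień and Mycielski, 2001). Another approach enlarges the measures to distributions (Simon-Gabriel and Schölkopf, 2018).

Closest to our setting is the work of Pecherskii (1973, 1989) on rearrangements and signs of vector series. The dichotomy in Theorem 1 and the square-summable case are adaptations of that theory. Our main contribution is the threshold (1), which goes beyond square-summable sizes and has no logarithmic gap between necessity and sufficiency.

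### 1.1 Overview

Section 2 states the propositions behind Theorem 1. Section 3 works out two examples, Section 4 treats Lévy priors, and Section 5 lists what remains open. Appendix A contains the proofs, and Appendix B states two results quoted in them.

**Remark 2** *Measures of total variation at most one are mapped into the closed convex hull of $\{\pm K_x\}$, which is compact. By Baire's theorem, the finite measures cannot fill an infinite-dimensional RKHS. For injective $\mathcal L_K$ this is part of Theorem 3.1 of Steinwart and Ziegel (2017). Likewise $\mathcal G(a,u)$ is compact if $\sum_ja_j<\infty$, so the divergence assumed in Theorem 1 is necessary.*

**Remark 3** *Our construction cancels the accumulated sum by fractional signs on the next block of knots and then rounds them. Bansal et al. (2022) used this scheme, together with duality, in finite dimensions. The estimates that make it converge at the threshold (1) are proved here. Signings of finitely many kernel sections also underlie kernel thinning (Dwivedi and Mackey, 2024; Carrell et al., 2025).*

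## 2. Characterizing the Function Space of Signed Kernel Series

We first introduce the quantities that measure the kernel and the sizes.

### 2.1 Properties of the RKHS and the Sizes

Write $S_n=\sum_{j\le n}a_j$ and $A_n=\sum_{j\le n}a_j^2$. With $V$ ranging over subspaces of $\mathcal H_K$ of dimension at most $n$, put

$$\tau_n=\sum_{j>n}\lambda_j=\min_V\int\operatorname{dist}(K_x,V)^2\mu(dx),\qquad \kappa_n=\inf_V\sup_x\operatorname{dist}(K_x,V).\tag{2}$$

The $\kappa_n$ are the Kolmogorov widths of the compact set $\{K_x\}$. They tend to zero, and $\tau_n\le\kappa_n^2$.

**Definition 4** *A size sequence is **regular** if it is regularly varying with index in $(-1/2,0)$, or if $A_{n^2}=O(A_n)$. The pair $(K,\mu)$ is **balanced** if there is an integer $c$ with*

$$\kappa_{cn}^2\le\frac cn\sum_{i=0}^{n-1}\tau_i\qquad(n\ge1).$$

We write $\lesssim$ for inequality up to a constant. A regular sequence satisfies, for some $\vartheta\in(0,1)$,

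$$A_n\lesssim(n/m)^\vartheta A_m\qquad(m\le n).\tag{3}$$

In the first case this follows from Karamata's theorem and Potter's bounds (Bingham et al., 1987). In the second, $A_n$ is bounded by a power of $\log n$ for large $n$, and (3) with $\vartheta=1/2$ follows by separating $m\ge\sqrt n$ from $m<\sqrt n$.

### 2.2 Signed Series and the RKHS

In this subsection $a$ is a size sequence with $\sum_ja_j=\infty$. Knots are *equidistributed* if their empirical measures converge weakly to $\mu$. Independent knots have this property almost surely.

**Proposition 5** *For any equidistributed knots, $\mathcal G(a,u)$ is either $\mathcal H_K$ or empty. If $\sum_ja_j^2<\infty$, it is $\mathcal H_K$.*

It remains to decide whether any choice of signs converges. The obstruction needs no further hypothesis.

**Proposition 6** *If $A_n\tau_n\not\to0$, then $\mathcal G(a,u)$ is almost surely empty.*

The converse is the main step.

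**Proposition 7** *Under either of the following conditions, $\mathcal G(a,u)=\mathcal H_K$ almost surely:*

1. *$a$ is regular and $A_n\kappa_n^2\to0$;*
2. *$\kappa_n^2=O(n^{-p})$ and $A_n=o(n^p)$ for some $p\in(0,1)$.*

The two bounds meet for balanced pairs, which include the usual examples.

**Proposition 8** *The pair $(K,\mu)$ is balanced in each of the following cases:*

1. *the orthonormal eigenfunctions with $\lambda_j>0$ are uniformly bounded;*
2. *a compact group acts continuously and transitively on $\mathcal X$ and preserves $K$ and $\mu$;*
3. *$K(x,u)=k(x-u)$ with $k$ continuous and positive semi-definite on $\mathbb R^d$, and $\mu$ dominates a positive multiple of Lebesgue measure on some ball.*

**Proof of Theorem 1** The first two assertions are Propositions 5 and 6. If $a$ is regular, $(K,\mu)$ is balanced and (1) holds, then (3) gives

$$A_{2cn}\kappa_{cn}^2\lesssim\frac{A_n}n+\frac1n\sum_{i=1}^{n-1}(n/i)^\vartheta A_i\tau_i\longrightarrow0.$$

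By monotonicity $A_n\kappa_n^2\to0$, and Proposition 7 applies. ■

We can also identify the sizes that serve all kernels at once.

**Corollary 9** *If $\sum_ja_j^2<\infty$, then almost surely $\mathcal G(a,u)=\mathcal H_K$ simultaneously for all Mercer kernels. If $\sum_ja_j^2=\infty$ and $\mu$ has no atoms, there is a Mercer kernel for which $\mathcal G(a,u)$ is almost surely empty.*

For an individual kernel, balanced or not, the widths determine the critical exponent.

**Corollary 10** *Let $K$ be any Mercer kernel, let $a_j=j^{-\theta}$ with $0<\theta\le1$, and put*

$$\theta_K=\max\Big\{0,\ \frac12+\limsup_n\frac{\log\kappa_n}{\log n}\Big\}.$$

*If $\theta>\theta_K$, then $\mathcal G(a,u)=\mathcal H_K$ almost surely for every $\mu$ of full support. There is a $\mu$ of full support under which $\mathcal G(a,u)$ is almost surely empty for each $\theta<\theta_K$.*

## 3. Two Concrete Examples

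The criterion can be evaluated explicitly, including at the boundary.

**Example 1 (Matérn kernels)** Let $\mu$ be uniform on $[0,1]^d$, and let $K$ be stationary with spectral density comparable to $(1+|\xi|)^{-2s}$. Then $\mathcal H_K$ is the Sobolev space of order $s>d/2$.

Suppose $s<d$. The bounds (14) and (15) below give $\tau_n\asymp\kappa_n^2\asymp n^{1-2s/d}$. By Proposition 6 and the second case of Proposition 7, for *every* size sequence,

$$\mathcal G(a,u)=\mathcal H_K\text{ a.s.}\quad\Longleftrightarrow\quad\sum_ja_j=\infty\ \text{ and }\ a_n=o(n^{s/d-1}).$$

If $s\ge d$, then (14) gives $\kappa_n^2=O(n^{-1}\log n)$, and every regular sequence with divergent sum gives equality.

**Example 2 (Brownian bridge and periodic kernels)** Let $\mu$ be uniform on $[0,1]$. The Brownian bridge and periodic spline kernels of Pillai et al. (2007) have uniformly bounded eigenfunctions and $\tau_n\asymp1/n$. For each $0<\theta\le1$, almost surely every function in these spaces equals $\sum_j\pm j^{-\theta}K_{u_j}$ for some signs.

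For the rougher kernel

$$K(x,u)=\sum_{j\ge2}\frac{\cos2\pi j(x-u)}{j(\log j)^{1+q}},\qquad q>0,$$

we have $\tau_n\asymp(\log n)^{-q}$. With $a_j=j^{-1/2}$, the model is all of $\mathcal H_K$ if $q>1$ and is empty if $q\le1$.

## 4. Bayesian Kernel Models

Consider a symmetric pure jump Lévy prior. Its jumps $(w_j,u_j)$ form a Poisson process of intensity $\nu(dw)\mu(du)$, where $\nu$ is symmetric and infinite and $\int(1\wedge w^2)\,\nu(dw)<\infty$. List the jumps by decreasing size $a_j=|w_j|$.

Given the sizes, the knots are independent with law $\mu$, and the signs are independent and fair. By Campbell's theorem, $\sum_ja_j^2<\infty$ almost surely, so the prior draw $\sum_jw_jK_{u_j}$ converges in $\mathcal H_K$. The same theorem shows that $\sum_ja_j$ is almost surely finite or infinite according as $\int(1\wedge|w|)\,\nu(dw)$ is. Corollary 9 and Remark 2 give the following.

**Corollary 11** *If $\int(1\wedge|w|)\,\nu(dw)=\infty$, then for almost every draw and every Mercer kernel, changing the signs of the jumps produces exactly $\mathcal H_K$. Otherwise it produces a compact subset of $\mathcal H_K$.*

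For symmetric $\alpha$-stable priors with $0<\alpha<2$, equality thus holds precisely when $\alpha\ge1$. It is lost if the small jumps are truncated.

## 5. Discussion

Infinite variation turns the density theorem of Pillai et al. (2007) into an identity of function spaces. It does so even when the knots and sizes are fixed, provided the sizes are not too large for the kernel. Three questions are left open.

1. *Unbalanced kernels.* For a fixed $\mu$ there may be a gap between Propositions 6 and 7. Corollary 10 closes it only at the level of exponents and for the least favorable $\mu$.
2. *Irregular sizes.* Apart from the second case of Proposition 7, sufficiency assumes regularity. In particular, it does not cover sizes that decay more slowly than every power.
3. *Weaker convergence.* Convergence in $\mathcal H_K$ implies uniform convergence. Our obstruction does not exclude series that converge only uniformly or pointwise.

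## Appendix A. Proofs of Propositions

By scaling we assume $a_1\le1$ and $K(x,x)\le1$. We write $y_j=a_jK_{u_j}$ and $\mathcal Lh=\int K_xh(x)\,\mu(dx)$. The norms of $\mathcal H_K$ and $L^p(\mu)$ are $\|\cdot\|$ and $\|\cdot\|_p$. The $\sigma_j$ are independent fair signs, independent of the knots.

### A.1 Proof for Proposition 5

Suppose $\sum_j\varepsilon_jy_j$ converges to $f_0$. Call $z\in\mathcal H_K$ *heavy* if, for every $r>0$, the indices with $\|\varepsilon_jK_{u_j}-z\|<r$ have $\sum a_j=\infty$.

We claim that nonnegative combinations of heavy vectors are dense. Otherwise some $g\ne0$ has $\langle g,z\rangle\ge0$ for every heavy $z$. Fix $r=\|g\|_1/4$, which is positive because $\mu$ has full support. The compact set $\{z=\pm K_x:\langle g,z\rangle\le-r\}$ contains no heavy vector. Hence the indices with $\varepsilon_jg(u_j)\le-r$ have finite total size, and

$$\sum_{j\le n}a_j\varepsilon_jg(u_j)\ge\sum_{j\le n}a_j|g(u_j)|-2rS_n-O(1)=(2r+o(1))S_n.$$

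The last step uses equidistribution and summation by parts. The left side converges, a contradiction.

Next fix $h\in\mathcal H_K$, $r>0$ and $n$. We find a finite set $I\subset(n,\infty)$ with $\|h-\sum_I\varepsilon_jy_j\|\le r$ whose partial sums have norm at most $\|h\|+r$. Choose heavy $z_l$ and $c_l>0$ such that the finite sum $h'=\sum_lc_lz_l$ is within $r/2$ of $h$. In each of $N$ rounds, and for each $l$ in turn, select further indices for which $\varepsilon_jK_{u_j}$ is within $1/N$ of $z_l$ and whose total size is within $N^{-2}$ of $c_l/N$. This is possible because $z_l$ is heavy and $a_j\to0$. All partial sums lie within $O(1/N)$ of the segment $[0,h']$, and the last lies within $O(1/N)$ of $h'$. A large $N$ gives $I$.

Apply this repeatedly to the current remainder, with $r=2^{-k}$. It follows that every $h$ is the sum of a subseries of $\sum_j\varepsilon_jy_j$. Reversing the signs on a subseries with sum $(f_0-f)/2$ gives a series with sum $f$.

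Finally, if $\sum_ja_j^2<\infty$, then $\sum_j\sigma_jy_j$ converges almost surely, so $\mathcal G(a,u)$ is not empty. ■

### A.2 Proof for Proposition 6

The first step shows that signs cannot compensate for a random choice of subset.

**Lemma 12** *Let $w_1,\dots,w_n$ lie in a Hilbert space, and let $r_j$ be the distance from $w_j$ to the span of the others. If $b$ is uniform on $\{0,1\}^n$, then*

$$\mathbb E\min_\varepsilon\Big\|\sum_jb_j\varepsilon_jw_j\Big\|^2\ge\frac1{20}\sum_jr_j^2.$$

**Proof** Order the vectors so that $r_1\ge r_2\ge\cdots$, and put $r_{n+1}=0$. Let $w_k^*$ be the component of $w_k$ orthogonal to $w_{k+1},\dots,w_n$. These vectors are orthogonal, and $\|w_k^*\|\ge r_k$. When $r_k>0$, the coefficient of $w_k^*$ in $\sum_jz_jw_j$ has the form $t_k(z)=z_k+\sum_{j<k}c_{kj}z_j$.

Suppose $r_m>0$. Summing over $z_m,\dots,z_1$ in that order gives

$$\sum_{z\in\{0,\pm1\}^m}\exp\Big(-8\sum_{k\le m}t_k(z)^2\Big)\le(1+2e^{-2})^m.$$

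Let $Y_m$ be the minimum of $\sum_{k\le m}t_k(z)^2$ subject to $|z_j|=b_j$. Then $\mathbb Ee^{-8Y_m}\le(\frac12+e^{-2})^m$, so $\mathbb EY_m\ge m/20$ by Jensen's inequality. The minimum in the lemma is at least $\sum_m(r_m^2-r_{m+1}^2)Y_m$, which gives the claim. ■

Now define

$$D(m,n)=\min_\varepsilon\max_{m\le k<l\le n}\Big\|\sum_{k<j\le l}\varepsilon_jy_j\Big\|.$$

This is monotone in the interval $(m,n]$ and subadditive under concatenation. If $\mathcal G(a,u)\neq\emptyset$, then $\sup_nD(m,n)\to0$ as $m\to\infty$. The latter is a tail event, so it suffices to show that it can have probability one only if $A_n\tau_n\to0$.

Assume it has probability one, and fix $t>0$. Choose $m$ with $a_m\le t$ and $\mathbb P(\sup_nD(m,n)>t)\le1/2$. Cut $(m,n]$ into pieces, ending each piece as soon as its value of $D$ exceeds $t$. Every piece has $D\le2t$. By independence, the number of pieces is stochastically dominated by a geometric variable of parameter $1/2$. Thus $\mathbb ED(m,n)^2\le24t^2$.

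For a lower bound, take independent samples $u_j',u_j''$ for $m<j\le n$. Set $u_j=u_j'$ if $b_j=1$ and $u_j=u_j''$ otherwise. Let $w_j$ be the projection of $a_jK_{u_j'}$ orthogonal to all the $K_{u_i''}$. Then $r_j/a_j$ is the distance from $K_{u_j'}$ to an independent subspace of dimension at most $2n$. By (2) and Lemma 12,

$$(A_n-A_m)\tau_{2n}\le20\,\mathbb ED(m,n)^2\le480t^2.$$

Hence $A_n\tau_{2n}\to0$. Since $A_{2n+1}\le3A_n$, also $A_n\tau_n\to0$. ■

### A.3 Proof for Proposition 7

By Proposition 5, we may assume $A_n\to\infty$, and we need only construct one convergent series.

#### A.3.1 A majorant for the widths

We claim that there are $\beta\in(0,1)$ and a nonincreasing function $\psi:(0,\infty)\to(0,\infty)$ such that

$$t^{1-\beta}\psi(t)\text{ is nondecreasing},\qquad\psi(1)\ge1,\qquad\kappa_n^2\le\psi(n),\tag{4}$$

$$\delta_n:=\max_{j\le n}A_n^\beta A_j^{1-\beta}\,\psi(S_n/a_j)\longrightarrow0.\tag{5}$$

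We will use the fact that $S_n/A_n$ is nondecreasing.

In case 2, take $\psi(t)=Ct^{-p}$ and $\beta=\min(1-p,p/2)$. Since $S_n/a_j\ge jS_n/S_j\ge jA_n/A_j$, the term in (5) is at most $CA_jj^{-p}(A_j/A_n)^{p-\beta}$. This tends to zero uniformly in $j\le n$.

In case 1, take a small $\beta<1-\vartheta$ and

$$\psi(t)=\sup_{m\ge1}\,(\kappa_m^2+1/m)\min\{1,(m/t)^{1-\beta}\}.$$

Then (4) holds. Also $A_n\psi(n)\to0$, by (3) and $A_m(\kappa_m^2+1/m)\to0$. We check (5) for the two kinds of regular sequence.

- If $a$ is regularly varying, put $m=\lfloor\sqrt{nj}\rfloor$. Potter's bounds give $S_n/a_j\ge na_n/a_j\gtrsim m$. For small $\beta$ they also give $A_m\gtrsim(n/j)^\beta A_j\ge A_n^\beta A_j^{1-\beta}$.
- If $A_{n^2}=O(A_n)$, put $m=\lceil S_n\rceil$. Then $S_n/a_j\gtrsim m$. For $m^2<i\le n$ we have $a_i\le S_n/m^2$, so $A_n\le A_{m^2}+1\lesssim A_m$.

In both cases the term in (5) is $O(A_m\psi(m))$, and $m\to\infty$ uniformly in $j$. This proves the claim.

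We record some consequences. For $m\le n$, (5) gives

$$\sum_{j\le m}a_j^2\psi(S_n/a_j)\le\beta^{-1}\delta_n(A_m/A_n)^\beta.$$

The indices $j\le n$ with $a_j\ge A_n/(2S_n)$ account for at least half of $A_n$. Taking $m=n$, we get $A_n\psi(S_n^2/A_n)\lesssim\delta_n$. Therefore

$$\sum_{j\le m}a_j^2\,\psi\big(\min\{S_n^2/A_n,\ S_n/a_j\}\big)\lesssim\delta_n(A_m/A_n)^\beta.\tag{6}$$

Since $S_n^2/A_n\le n$ and $\psi(n)\ge n^{\beta-1}$,

$$A_n\psi(n)\to0,\qquad a_n^2\le A_n/n\lesssim n^{-\beta}.\tag{7}$$

Finally, with the convention $0\cdot\psi(0)=0$,

$$s\psi(s)\le(s+t)\psi(t)\qquad(s\ge0,\ t>0).\tag{8}$$

#### A.3.2 Signing a block

For a finite sequence $z=(z_j)$ in $\mathcal H_K$, let $M(z)=\max_k\|\sum_{j\le k}z_j\|$. This is a norm.

**Lemma 13** *For any $m$ vectors $z_j=b_jK_{x_j}$ with $|b_j|\le1$, there are signs with $M((\varepsilon_jz_j))\lesssim\sqrt{m\psi(m)}$.*

**Proof** Put $L=\lceil\log_2m\rceil$ and $r_l=\psi(2^l)^{1/2}$. Choose subspaces $U_l$ of dimension at most $2^l$ within distance $2r_l$ of every $K_x$. Let $V_{-1}=0$, let $V_l=U_0+\dots+U_l$ for $l<L$, and let $V_L=V_{L-1}+\operatorname{span}\{z_j\}$. The projection $P_l$ onto $V_l\ominus V_{l-1}$ has rank at most $2^{l+1}$, and $\|P_lz_j\|\lesssim r_l$.

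By (4), $R:=\sum_{l\le L}2^{l/2}r_l$ satisfies $m^{\beta/2}\le R\lesssim\sqrt{m\psi(m)}$. On $V_L$ define $T=\sum_l(Rr_l2^{-l/2})^{1/2}P_l$. Then

$$\|T^{-1}z_j\|\lesssim1,\qquad\operatorname{tr}T^2\le2R^2,\qquad\|T\|^2\lesssim R.$$

By Gaussian concentration, the ellipsoid $\{v:\|Tv\|\le\sqrt2R+\|T\|\sqrt{2\log2m}\}$ has standard Gaussian measure at least $1-1/(2m)$. Theorem 17, applied to a constant multiple of the $T^{-1}z_j$, gives signs with $M\lesssim R+\sqrt{R\log2m}\lesssim R$. ■

Part (a) of the next lemma is a randomized form of the rounding of Lovász et al. (1986). Part (b) bounds a random supremum through shattering, in the spirit of Rudelson and Vershynin (2006), and uses the disambiguation argument of Alon et al. (2021).

**Lemma 14** *Let $0<\alpha<1$, and let $z_1,\dots,z_N$ lie in a normed space. Suppose that for each $m$, any $m$ of them have a signed sum of norm at most $\omega(m/N)^\alpha$.*

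*(a) For each $x\in[-1,1]^N$ there are random signs with $\mathbb E\varepsilon=x$ and $\|\sum_j(\varepsilon_j-x_j)z_j\|\le2\omega$.*

*(b) For each $\eta\in(0,1)$,*

$$\mathbb E\min_{x\in[-\eta,\eta]^N}\Big\|\sum_j(\sigma_j-x_j)z_j\Big\|^2\le C(\alpha,\eta)\,\omega^2.$$

**Proof** (a) By compactness, assume $2^rx\in\mathbb Z^N$. For $t=r,\dots,0$, consider the coordinates at which $1+x_j$ is currently an odd multiple of $2^{-t}$. Move them by $2^{-t}$ times a signing supplied by the hypothesis, multiplied by one new fair sign. The result is a sign vector with mean $x$, and the total error is at most $2\omega$.

(b) Let $F\subset\mathbb R^N$ be the convex symmetric set of vectors $(\ell(z_j))_j$, where $\ell$ is a linear functional of norm at most one. By duality, the minimum of the norm equals $\sup_{f\in F}\sum_j(\sigma_jf_j-\eta|f_j|)$. By symmetry, it suffices to bound the $L^2$ norm of

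$$W=\sup_{f\in F}\sum_j(\sigma_j-\eta)f_j^+.$$

*Levels.* All $|f_j|\le\omega$. Put $s_i=\omega(1+\eta/4)^{-i}$ and $\Delta_i=s_{i-1}-s_i$. At level $i\ge1$, a vector $f$ gives coordinate $j$ the label 1 if $f_j\ge s_{i-1}$, the label 0 if $f_j\le s_i$, and no label otherwise. A set of coordinates is *shattered* by a family of labelings if every binary pattern on it occurs.

Let $v_i$ be the largest size of a set shattered by $F$ at level $i$. For any signs on that set, there are $f,f'\in F$ with $\varepsilon_j(f_j-f_j')\ge\Delta_i$ on the whole set. Hence

$$v_i\Delta_i\le2\omega(v_i/N)^\alpha.\tag{9}$$

*Completing the labels.* For a family $H$ of labelings, let $n(H)$ count its shattered sets, and let $H^b$ be the subfamily with label $b$ at a given coordinate $j$. Then $n(H)\ge n(H^0)+n(H^1)$, because a set shattered by both subfamilies is shattered by $H$ both with and without $j$.

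Given $f$, scan the coordinates, starting with the family $H$ of all labelings arising from $F$ at level $i$. At coordinate $j$, guess the $b$ that maximizes $n(H^b)$, with a fixed rule for ties. If $f$ has label $1-b$, record a mistake, output $1-b$, and replace $H$ by $H^{1-b}$. Otherwise output $b$.

Each mistake at least halves $n(H)$, so there are at most $v_i\log_2(eN/v_i)$ mistakes, and none if $v_i=0$. Their positions determine the output. Thus the set $D_i(f)$ of coordinates with output 1 agrees with all the labels of $f$ and belongs to a family $\mathcal D_i$ satisfying

$$\log|\mathcal D_i|\lesssim v_i\log^2(eN/v_i)\lesssim N(v_i/N)^{1-\alpha/2}\lesssim N\min\{1,(\omega/(N\Delta_i))^{q}\}.$$

The last step uses (9), with $q=(1-\alpha/2)/(1-\alpha)>1$.

*Summing the levels.* Put $\tilde f_j=\sum_i\Delta_i\mathbf 1\{j\in D_i(f)\}$. If $f_j\le0$, then $\tilde f_j=0$. If $s_{l+1}<f_j\le s_l$, then $s_{l+1}\le\tilde f_j\le s_l$. Hence $|f_j^+-\tilde f_j|\le\eta\tilde f_j/4$, and

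$$0\le W\le\sum_i\Delta_iY_i,\qquad Y_i=\max_{D\in\mathcal D_i}\Big(\sum_{j\in D}(\sigma_j-\eta/2)\Big)^+.$$

Since $\cosh\eta\le e^{\eta^2/2}$, we have $\mathbb P(Y_i>t)\le|\mathcal D_i|e^{-\eta t}$. Therefore

$$(\mathbb EW^2)^{1/2}\lesssim\sum_i\Delta_i+\sum_iN\Delta_i\min\{1,(\omega/(N\Delta_i))^q\}\lesssim\omega,$$

because the $\Delta_i$ are geometric and $q>1$. ■

#### A.3.3 Replacing atoms by a bounded density

The next two lemmas will allow later knots to cancel earlier ones.

**Lemma 15** *Let $\mu$ here be any finitely supported probability measure on $\mathcal X$. For $E\subset\mathcal X$ and $\Lambda>0$, put $Q(E,\Lambda)=\{q:|q|\le\Lambda\mathbf 1_E,\ \|q\|_2^2\le\Lambda\}$. Then*

$$\int_E\operatorname{dist}\big(K_u,\mathcal LQ(E,\Lambda)\big)^2\mu(du)\lesssim\mu(E)\,\psi(\Lambda\mu(E)),$$

*with a constant depending only on $\beta$.*

**Proof** For a finite multiset $\Pi$, let $r(u,\Pi)$ be the minimum of $\|K_u-\sum_{x\in\Pi}c_xK_x\|$ subject to $\sum c_x^2\le1$. We first show that, if $|\Pi|=N$,

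$$\sum_{x\in\Pi}r(x,\Pi\setminus x)^2\lesssim N\psi(N).\tag{10}$$

By (4), there is a subspace $V$ of dimension at most $N/4$ with $\sup_x\operatorname{dist}(K_x,V)^2\lesssim\psi(N)$. Let $B:\mathbb R^N\to\mathcal H_K$ send $e_j$ to the $j$th kernel section. Let $P$ be the orthogonal projection onto $B^{-1}(V^\perp)$.

Since $\operatorname{tr}P\ge3N/4$, at least $N/2$ indices have $P_{jj}\ge1/2$. Since $BP$ takes values in $V^\perp$, we have $\sum_j\|BPe_j\|^2\lesssim N\psi(N)$. So one of these indices has $\|BPe_j\|^2\lesssim\psi(N)$. The vector $Pe_j/P_{jj}$ has $j$th entry 1 and squared norm at most 2. Hence the corresponding point satisfies $r(x,\Pi\setminus x)^2\lesssim\psi(N)$. Remove this point and repeat. As $\sum_{l\le N}\psi(l)\le N\psi(N)/\beta$, (10) follows.

Now let $\Pi$ be a Poisson process with intensity $\Lambda\mu|_E$. For fixed $u$, take optimal coefficients $c$. Define $q(x)\mu\{x\}$ to be the expected sum of the coefficients located at $x$. Then $|q|\le\Lambda\mathbf 1_E$, and $\|q\|_2^2\le\Lambda$ by Cauchy–Schwarz. Jensen's inequality gives $\|K_u-\mathcal Lq\|^2\le\mathbb Er(u,\Pi)^2$. By Mecke's formula, (10) and (8),

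$$\Lambda\int_E\mathbb Er(u,\Pi)^2\mu(du)=\mathbb E\sum_{x\in\Pi}r(x,\Pi\setminus x)^2\lesssim\Lambda\mu(E)\,\psi(\Lambda\mu(E)).\qquad■$$

The following proof freezes a function wherever it becomes large, a device familiar from discrepancy walks (Lovett and Meka, 2015).

**Lemma 16** *Let $I$ be finite, $A\ge\sum_Ia_j^2$, $S>0$ and $N_j=\min\{S^2/A,\ S/a_j\}$. Then*

$$\mathbb E\operatorname{dist}\Big(\sum_I\sigma_jy_j,\ \{\mathcal Lh:|h|\le4S\}\Big)^2\lesssim\sum_Ia_j^2\psi(N_j).$$

**Proof** We may assume that $\mu$ has finite support. Indeed, partition $\mathcal X$ into finitely many cells on which $K_x$ varies by at most $r$, and collapse each cell to a point. Lifting $h$ to a function constant on cells costs at most $r(4S+\sum_Ia_j)$ in the distance, and $r$ is arbitrary.

Put $c=8^{-1/\beta}$ and $\Lambda_{l,j}=c4^{-l}N_j$. We update functions $h_0,h_1,\dots$, all initially zero. At any time, the *level* of $x$ is the least $l$ with $|h_l(x)|\le2^{-l}S$, and $E_l$ is the set of points of level $l$. Process $j\in I$ in order. If $u_j\in E_l$, choose $q_j\in Q(E_l,\Lambda_{l,j})$ minimizing $\|K_{u_j}-\mathcal Lq_j\|$, without reference to $\sigma_j$. Then add $\sigma_ja_jq_j$ to $h_l$.

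The function $h_l$ changes only on $E_l$, and by at most $2^{-l}S$ at each step. So levels never decrease, $|h_l|\le2^{1-l}S$, and $h=\sum_lh_l$ satisfies $|h|\le4S$.

Let $\pi_l$ be the expected measure of the points whose final level is at least $l$. At all times $\mathbb E\mu(E_l)\le\pi_l$. The signs make the increments orthogonal, so at the end

$$\mathbb E\|h_l\|_2^2\le\sum_Ia_j^2\Lambda_{l,j}\pi_l\le c4^{-l}S^2\pi_l.$$

Chebyshev's inequality gives $\pi_{l+1}\le c\pi_l$, and hence $\pi_l\le c^l$. By Lemma 15, (8) and (4),

$$\mathbb E\|K_{u_j}-\mathcal Lq_j\|^2\lesssim\sum_lc^l\psi(c^l\Lambda_{l,j})\lesssim\psi(N_j)\sum_l(c^\beta4^{1-\beta})^l\lesssim\psi(N_j).$$

Finally, $\sum_I\sigma_jy_j-\mathcal Lh=\sum_I\sigma_ja_j(K_{u_j}-\mathcal Lq_j)$ also has orthogonal increments. ■

#### A.3.4 Construction of the signs

*A concentration bound.* Let $I$ be finite and $b=\max_Ia_j$. Let $\mathcal F$ be a symmetric family of sequences $(g_j)_{j\in I}$ with $\|g_j\|\le1$ and $\sum_Ia_j\|g_j\|_1\le\delta$. Put

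$$Z=\sup_{\mathcal F}\Big|\sum_Ia_j\big(|g_j(u_j)|-\|g_j\|_1\big)\Big|,\qquad R=\mathbb E\sup_{\mathcal F}\sum_I\sigma_ja_jg_j(u_j).$$

Symmetrization and contraction (Ledoux and Talagrand, 1991) give $\mathbb EZ\le4R$. The summands are bounded by $b$, and their variances sum to at most $b\delta$. By separability and Theorem 18, there is an absolute constant $C_1\ge1$ with

$$\mathbb P\big(Z>C_1(R+\sqrt{b\delta t}+bt)\big)\le e^{-t}.\tag{11}$$

*The blocks.* Put $C_0=4C_1+2$ and $n_1=1$. Let $n_{i+1}$ be the least integer of the form $2^k-1$ with $A_{n_{i+1}}\ge(2C_0+1)A_{n_i}$. Then $A_{n_i}$ grows exponentially, and $A_{n_{i+1}}\lesssim A_{n_i}$. Write $I_i=(n_i,n_{i+1}]$ and $s_i=\sum_{I_i}a_j$. Since $S_n/A_n$ is nondecreasing, $s_i\ge2C_0S_{n_i}$.

The block $I_i$ is a union of intervals $J_k=[2^k,2^{k+1})$. Regard $y_j$ as a sequence supported at position $j$, and use the norm $M$. By Lemma 13 and (4), Lemma 14 applies on $J_k$ with $\alpha=\beta/2$ and $\omega_k^2=C2^ka_{2^k}^2\psi(2^k)$. By (7),

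$$\Omega_i^2:=\sum_{J_k\subset I_i}\omega_k^2\lesssim A_{n_{i+1}}\psi(n_i)\longrightarrow0.$$

Apply Lemma 14 independently on these intervals, choosing the minimizer in (b) as an odd function of $\sigma$. The total errors on the intervals are then independent and centered. Doob's inequality gives two facts, valid for all positions of the knots.

- **(R)** Every $x\in[-1,1]^{I_i}$ admits signs with $M(((\varepsilon_j-x_j)y_j))\lesssim\Omega_i$.
- **(O)** There is $x=x(\sigma)\in[-\eta,\eta]^{I_i}$ with $\mathbb E_\sigma M(((\sigma_j-x_j)y_j))\le C_\eta\Omega_i$.

Fix $\delta>0$. We prove two inequalities, each valid almost surely for all large $i$.

*The earlier knots.* With $n=n_i$, we claim that

$$\sum_{j\le n}a_j|g(u_j)|\le C_0\big(S_n\|g\|_1+\delta\big)\qquad\text{whenever }\|g\|\le1.\tag{12}$$

By scaling $g$, it suffices to bound the left side by $C_0\delta$ on $\mathcal F=\{g:\|g\|\le1,\ S_n\|g\|_1\le\delta\}$. We regard this as a family of constant sequences, and use $\langle\mathcal Lh,g\rangle=\int hg\,d\mu$.

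For $I=(i,n]$, Lemma 16 with $S=S_n$ and $A=A_n$, together with (6), gives $R\le4\delta+o(1)$. Take $t=2\log i$ in (11). By (7), $bt\to0$. The Borel–Cantelli lemma bounds the contribution of this $I$ by $(4C_1+1)\delta+o(1)$.

For $I=[1,i]$, use Lemma 16 with $S=S_n/i^2$ and $A=A_n$. This increases $\psi(N_j)$ by a factor of at most $i^4$. So (6) gives

$$\mathbb E\sup_{\mathcal F}\sum_{j\le i}a_j|g(u_j)|\le\frac{\delta i}{S_n}+4R\lesssim\frac{\delta i}{A_n}+\frac\delta{i^2}+i^2\Big(\frac i{A_n}\Big)^{\beta/2}.$$

This is summable in $i$, so the contribution tends to zero almost surely. This proves (12).

*The next block.* Let $\mathcal B_i$ be the closed convex hull of the sequences $(g\mathbf 1_{j\le k})_{j\in I_i}$ with $\|g\|\le1$ and $k\in I_i$. Then $M(z)=\max_{\mathcal B_i}\sum_j\langle g_j,z_j\rangle$. We claim that

$$\sum_{I_i}a_j|g_j(u_j)|\ge\frac12\sum_{I_i}a_j\|g_j\|_1-\frac\delta2\qquad\text{on }\mathcal B_i.\tag{13}$$

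Let $\mathcal F$ be the part of $\mathcal B_i$ on which $\sum a_j\|g_j\|_1\le\delta$, and take $\eta=1/(8C_1)$. By (O),

$$R\le C_\eta\Omega_i+\eta(\delta+\mathbb EZ)\le C_\eta\Omega_i+\eta\delta+R/2.$$

Hence $C_1R\le\delta/4+o(1)$. By (11) with $t=2\log i$, almost surely $Z\le\delta/2$ for all large $i$. Now (13) is trivial if $\sum a_j\|g_j\|_1\le\delta$. Otherwise it follows by scaling that sum down to $\delta$.

*Cancellation.* Suppose signs have been chosen up to $n_i$, with sum $\rho_i$. By (12), whatever those signs are, $\langle g,\rho_i\rangle\le C_0(S_{n_i}\|g\|_1+\delta)$ for $\|g\|\le1$. The minimax theorem, (13) and $s_i\ge2C_0S_{n_i}$ give

$$\begin{aligned}\zeta_i&:=\min_{x\in[-1,1]^{I_i}}M\Big(\big(x_jy_j+\tfrac{a_j}{s_i}\rho_i\big)_{j\in I_i}\Big)\\&=\max_{\mathcal B_i}\sum_{I_i}a_j\Big(\frac{\langle g_j,\rho_i\rangle}{s_i}-|g_j(u_j)|\Big)\le(C_0+1)\delta.\end{aligned}$$

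On each block, choose a minimizing $x$ and round it by (R). This rule does not involve $\delta$. Letting $\delta$ run through a null sequence shows that $\zeta_i\to0$ almost surely. For every $k\in I_i$,

$$\Big\|\sum_{j\le k}\varepsilon_jy_j-\Big(1-\frac{S_k-S_{n_i}}{s_i}\Big)\rho_i\Big\|\le\zeta_i+C\Omega_i.$$

Taking $k=n_{i+1}$ shows that $\rho_i\to0$. The same inequality then shows that all partial sums tend to zero. Thus $\mathcal G(a,u)$ is not empty, and Proposition 5 completes the proof. ■

### A.4 Proof for Proposition 8

In case 1, let $\phi_j$ be the eigenfunctions. Mercer's expansion gives $\kappa_n^2\le\sup_x\sum_{j>n}\lambda_j\phi_j(x)^2\lesssim\tau_n$.

For case 2, write $\tau_n(\nu)$ for the minimum in (2) under a probability measure $\nu$. It equals the minimum of $\int\langle K_x,(I-Q)K_x\rangle\,\nu(dx)$ over operators $0\preceq Q\preceq I$ with $\operatorname{tr}Q\le n$. These operators form a weakly compact convex subset of the Hilbert–Schmidt class. By the minimax theorem, one such $Q$ satisfies $\sup_x\langle K_x,(I-Q)K_x\rangle=\max_\nu\tau_n(\nu)$. At most $2n$ of its eigenvalues exceed $1/2$. Taking the span of their eigenvectors shows that, for every Mercer kernel,

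$$\kappa_{2n}^2\le2\max_\nu\tau_n(\nu).\tag{$*$}$$

In case 2, $\tau_n(\nu)$ is invariant under the group and is a minimum of linear functions of $\nu$. Averaging any $\nu$ over the group gives $\mu$, so the maximum is attained at $\mu$.

In case 3, Bochner's theorem gives $k(x)=\int e^{\mathrm i\langle x,\xi\rangle}\varrho(d\xi)$. Let $p_1\ge p_2\ge\cdots$ be the nonzero $\varrho$-masses of the half-open unit lattice cubes, padded with zeros if necessary, and put $t_n=\sum_{i>n}p_i$.

The map $K_x\mapsto e^{\mathrm i\langle x,\cdot\rangle}$ embeds $\mathcal H_K$ isometrically in $L^2(\varrho)$. On the $i$th cube, for $i\le n$, use the Taylor polynomial in $\xi$ of degree $r_i=\lceil\log(n/i)\rceil$. Its error is $O(e^{-r_i})=O(i/n)$, uniformly in $x$. On the other cubes use zero. These approximants lie in a space of real dimension at most $2\sum_{i\le n}(r_i+1)^d=O(n)$. Projecting this space onto $\mathcal H_K$ gives, for some integer $c$,

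$$\kappa_{cn}^2\lesssim\sum_ip_i\min(1,i/n)=\frac1n\sum_{i=0}^{n-1}t_i.\tag{14}$$

For a lower bound we use an argument of Ingham's type. Split the cubes into $L^d$ classes by their lattice coordinates modulo $L$. Choose a nonzero smooth compactly supported $\chi\ge0$ with $\chi\,dx\le\mu$. Its Fourier transform decays rapidly. So for large $L$, diagonal dominance gives a constant $c'>0$ such that, for any choice of one $\xi_i$ from each cube of a class,

$$\Big\|\sum_ib_ie^{\mathrm i\langle\cdot,\xi_i\rangle}\Big\|_2^2\ge c'\sum_i|b_i|^2.$$

Let $U$ be the complex span of the first $n$ eigenfunctions, so that $\tau_n=\int\operatorname{dist}_{L^2(\mu)}(e^{\mathrm i\langle\cdot,\xi\rangle},U)^2\varrho(d\xi)$. Comparison of singular values shows that $\sum_ip_i\operatorname{dist}(e^{\mathrm i\langle\cdot,\xi_i\rangle},U)^2$, summed over a class, is at least $c'$ times the mass of that class outside its $n$ heaviest cubes. Average each $\xi_i$ over its cube with respect to $\varrho$, and sum over the classes. This gives

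$$\tau_n\ge c't_{L^dn}.\tag{15}$$

Together, (14) and (15) show that $(K,\mu)$ is balanced. ■

### A.5 Proof for Corollary 9

The first assertion follows from Proposition 5, since equidistribution does not involve $K$.

For the second, choose increasing $n_k$ with $A_{n_k}\ge2^k$. Since $\mu$ has no atoms, inner regularity and Urysohn's lemma give $2n_k$ continuous functions $h_{k,i}:\mathcal X\to[0,1]$ with disjoint supports and $\|h_{k,i}\|_2^2\ge1/(4n_k)$. The uniformly convergent series

$$K(x,u)=\sum_k2^{-k}\sum_ih_{k,i}(x)h_{k,i}(u)$$

defines a Mercer kernel with $\tau_{n_k}\ge2^{-k}/4$. Proposition 6 applies. ■

### A.6 Proof for Corollary 10

The sequence $j^{-\theta}$ is regular. If $\theta>\theta_K$, then $A_n\kappa_n^2\to0$, and Proposition 7 applies.

For the converse, let $\nu_k$ attain the maximum in $(*)$ for $n=2^k$. Choose $\mu$ of full support with $\mu\ge\nu_k/(2k^2)$ for all $k\ge1$. Then $\tau_{2^k}\ge\kappa_{2^{k+1}}^2/(4k^2)$. By monotonicity, the limit superior defining $\theta_K$ is unchanged when $n$ is restricted to powers of two. If $\theta<\theta_K$, then $A_n\asymp n^{1-2\theta}$, so $A_{2^k}\tau_{2^k}$ is unbounded. Proposition 6 applies. ■

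## Appendix B. Two Quoted Inequalities

The proofs use the following published results.

**Theorem 17 (Banaszczyk, 2012)** *There is an absolute constant $C$ with the following property. Let $v_1,\dots,v_m\in\mathbb R^N$ have Euclidean norm at most one, and let $B$ be a symmetric convex body of standard Gaussian measure at least $1-1/(2m)$. Then there are signs with $\sum_{j\le k}\varepsilon_jv_j\in CB$ for every $k\le m$.*

**Theorem 18 (Talagrand's inequality; Massart, 2000)** *Let $\xi_1,\dots,\xi_m$ be independent centered processes on a countable index set. Suppose $|\xi_j(g)|\le b$ and $\sum_j\operatorname{Var}\xi_j(g)\le v$ for all $g$, and put $Z=\sup_g|\sum_j\xi_j(g)|$. For an absolute constant $C$ and all $t>0$,*

$$\mathbb P\big(Z>C(\mathbb EZ+\sqrt{vt}+bt)\big)\le e^{-t}.$$
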